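# THE PRICE OF POSITIVE DEFINITENESS IN THE NONPARAMETRIC COVARIANCE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Higher-order kernel estimators of a conditional covariance matrix use negative weights and can be indefinite. In fixed dimension this can be repaired at no cost in rate. We ask whether that remains true when the dimension $p$ grows with the sample size $n$. The loss is the root mean squared error, at one index value, of the estimated variance of a fixed but arbitrary unit linear combination. The data are sub-Gaussian and well conditioned, and the design density and the mean and variance of every such combination are $\beta$-Hölder, with $\beta>1$ at a boundary point and $\beta>2$ at an interior point. Without the constraint, the minimax rate is $n^{-\beta/(2\beta+1)}$ for every $p$. We show that a positive semidefinite estimator can attain it if and only if $p=O(n^{2\beta/(2\beta+1)})$. We determine the minimax rate over all such estimators for $p\le n^{1-\tau}$ and for $p\ge n^{1+\tau}$, where $\tau>0$ is arbitrary. In the first range it is attained by a multiplicative bias correction. In the second it is attained by the Nadaraya-Watson estimator, however large $\beta$ is.

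**Key words and phrases:** Boundary bias, conditional covariance, high dimension, minimax rate, positive definiteness.

## 1. Introduction

Covariance matrices that vary with an index variable arise in risk management, graphical modeling, and longitudinal studies. Yin, Geng, Li and Wang (2010) modeled $\mathrm{Cov}(X|U=u)=\Sigma(u)$ as a smooth function and estimated it by a Nadaraya-Watson (NW) smoother. They preferred it to local linear smoothing, despite its larger boundary bias, because they saw no simple way to keep a local linear estimate positive definite (their Remark 2).

For linear smoothers the conflict is classical: nonnegative weights cannot reduce the bias below second order (Korovkin (1960); see Andrews (1991) for long-run covariance matrices). For fixed $p$, nonlinear methods remove the conflict. Politis (2011) showed, for spectral density matrices, that truncating negative eigenvalues preserves higher-order rates. Chen and Leng (2015) applied local linear smoothing to the modified Cholesky decomposition, and Petersen, Deoni and Müller (2019) used local Fréchet regression. For growing $p$, the theory has concentrated on sparse matrices (Wang and Kolar (2014), and Chen and Leng (2016)). We know of no lower bound in this model that separates positive semidefinite estimators from unrestricted ones.

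This paper shows that the difficulty noticed by Yin et al. (2010) is a limitation of all estimators once $p$ is large. We require one matrix $\hat\Sigma$ to give an accurate variance $a^\top\hat\Sigma a$ for any fixed unit vector $a$, such as a portfolio that is not known to the statistician. Suppose that the data are sub-Gaussian and well conditioned, and that smoothness holds uniformly in $a$. At a boundary point, with two derivatives, a local linear kernel has error $n^{-2/5}$ in every dimension. We prove that the best error of a positive semidefinite estimator has order

$$
n^{-2/5}\ \text{ if } p\le n^{4/5},\qquad p^{1/8}n^{-1/2}\ \text{ if } n^{4/5}\le p\le n^{1-\tau},\qquad n^{-1/3}\ \text{ if } p\ge n^{1+\tau}.
$$

We obtain the corresponding rates for every smoothness above one at the boundary and above two in the interior. The transition $p=n^{1+o(1)}$, across which the exponent jumps, is left open.

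Several of our tools have earlier sources. Multiplicative bias correction was used for densities by Jones, Linton and Nielsen (1995). Kong and Valiant (2018) estimated polynomials of a large covariance matrix without bias. Robins, Li, Tchetgen and van der Vaart (2008) truncated higher-order statistics according to products of resolutions. One of our two lower bounds combines moment matching (Lepski, Nemirovski and Spokoiny (1999)) with the second moment calculation for rank-one mixtures (see Cai and Ma (2013)). The other rests on integration by parts on the sphere.

Section 2 gives the model, the estimators, and the main results. Section 3 works out two examples, and Section 4 discusses open questions. The proofs are in the Appendix.

## 2. Positive Semidefinite Estimation

### 2.1. The model and estimators

Let $(X_i,U_i)$, $1\le i\le n$, be independent copies of $(X,U)$. Given $U=u$, the vector $X\in\mathbb R^p$ has mean $m(u)$ and covariance $\Sigma(u)$. The index has density $f$ on an interval $\mathcal U$, and the target is $\Sigma(0)$. We treat two cases together:

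$$
\mathcal U=[0,1],\ \kappa=1\ \text{ (boundary point)};\qquad \mathcal U=[-1,1],\ \kappa=2\ \text{ (interior point)}.
$$

Thus $\kappa$ is the order of the NW bias. Fix a smoothness $\beta>\kappa$, and let $\ell$ be the largest integer smaller than $\beta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Put $Z=(1,X^\top)^\top$ and $F(u)=f(u)E(ZZ^\top|U=u)$. For a kernel $k$ and a block of $N$ observations, define

$$
Y(k)=\frac1N\sum_i k(U_i)Z_iZ_i^\top,\qquad F[k]=EY(k)=\int k(u)F(u)\,du .
$$

An estimate $S$ of $F(0)$, partitioned so that $S_{11}$ is a scalar, yields the covariance estimate

$$
\mathcal T(S)=\frac{S_{22}}{s}-\frac{S_{21}S_{12}}{s^2},\qquad s=\max\Big\{S_{11},\frac1{2L}\Big\},
\tag{2.1}
$$

where $1/L$ is a lower bound for $f$. Then $\mathcal T\{F(0)\}=\Sigma(0)$, and $S\succeq0$ implies $\mathcal T(S)\succeq0$.

Let $K_r$ be the uniform density on $I_r=\mathcal U\cap[-r,r]$. For a kernel or signed measure $k$, let $\Pi_rk$ be the function that is a polynomial of degree at most $\ell$ on $I_r$, vanishes elsewhere, and has the same moments of orders $0,\ldots,\ell$ as $k$. Write $\delta_0$ for the point mass at zero. Then $\mathcal T\{Y(\Pi_h\delta_0)\}$ is the estimator with the local polynomial kernel, and $\mathcal T\{Y(K_h)\}$ is the NW estimator with residuals centered at $\hat m(0)$. Apart from the floor in (2.1), the latter is the solution of the local likelihood equations of Yin et al. (2010) for a uniform kernel.

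Our estimator uses two bandwidths $h<H$. First standardize $Z$ with a pilot sample, so that $F(0)$ is close to $I$. Set

$$
\eta=(h/H)^\kappa,\qquad k_0=\frac1{2\eta}\Pi_H\{\delta_0-(1-\eta)K_h-\eta K_H\}.
$$

Compute $A=Y(K_h)$ on one block and $Y=Y(k_0)$ on another, and let

$$
S_0=\Big(\frac12-\eta\Big)A+\frac12(I+2\eta Y)A(I+2\eta Y)
+\sum_i\Big\{\frac{\eta K_H(U_i)}N-\frac{2\eta^2k_0^2(U_i)Z_i^\top AZ_i}{N^2}\Big\}Z_iZ_i^\top,
\tag{2.2}
$$

where the sum is over the second block. The cross products in the second term supply the bias correction. The sum cancels the diagonal of the quadratic part, and its coefficients are nonnegative when $\eta p/(nH)$ is small. Some bias remains, for instance because $EA\ne I$. It is removed by finitely many further rounds of the same kind, specified in Appendix A.3.

**Remark 1.** Adding $I/n$ to an estimator changes none of the rates below. The results therefore hold equally for strictly positive definite estimators.

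### 2.2. Theoretical properties

Let $\mathcal H(\beta,L)$ contain the functions $g$ on $\mathcal U$ with $|g^{(j)}|\le L$ for $0\le j\le\ell$ and $|g^{(\ell)}(u)-g^{(\ell)}(v)|\le L|u-v|^{\beta-\ell}$. Fix $L\ge3$. The class $\mathcal P$ consists of the distributions that satisfy the following conditions for all $u\in\mathcal U$ and all unit vectors $a$.

**Regularity conditions**

(C1) (The index density) $f\in\mathcal H(\beta,L)$ and $f\ge1/L$.

(C2) (Tails and conditioning) $E[\exp\{(a^\top X)^2/L^2\}|U=u]\le2$ and $a^\top\Sigma(u)a\ge1/L$.

(C3) (The conditional mean) $a^\top m(\cdot)\in\mathcal H(\beta,L)$.

(C4) (The conditional covariance) $a^\top\Sigma(\cdot)a\in\mathcal H(\beta,L)$.

These conditions are rotation invariant and involve no sparsity. The risk of an estimator is

$$
R(\hat\Sigma)=\sup_{P\in\mathcal P}\ \sup_{|a|=1}\Big[E_P\{a^\top\hat\Sigma a-a^\top\Sigma(0)a\}^2\Big]^{1/2}.
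$$

Let $R^*$ be its infimum over all symmetric estimators, and $R^*_+$ its infimum over all positive semidefinite ones. All statements are for $n\ge n_0$. The constants $c,C,n_0$, and those implicit in $\asymp$, depend only on $\beta$, $L$ and, where it appears, $\tau$. We begin with two standard benchmarks.

**Proposition 1.** *Under* (C1)–(C4), *for every $p$, $R^*\asymp n^{-\beta/(2\beta+1)}$. The NW estimator $\mathcal T\{Y(K_h)\}$ with $h=n^{-1/(2\kappa+1)}$ has risk at most $Cn^{-\kappa/(2\kappa+1)}$.*

Put $p_0=n^{2\beta/(2\beta+1)}$ and $p_1=n^{(3\kappa+1)/(2\kappa+1)}$. Let $q$ be the point of $[p_0,p_1]$ nearest to $p$, and define

$$
\varepsilon=\Big\{\frac{q^{\beta-\kappa}}{n^{(\kappa+1)\beta}}\Big\}^{1/(2\kappa\beta+3\kappa+1)}.
\tag{2.3}
$$

As $q$ goes from $p_0$ to $p_1$, $\varepsilon$ increases from $n^{-\beta/(2\beta+1)}$ to $n^{-\kappa/(2\kappa+1)}$.

**Theorem 1.** *Under* (C1)–(C4), *$R_+^*\ge c\,\varepsilon$ for every $p$.*

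**Theorem 2.** *Under* (C1)–(C4), *if $p\le n^{1-\tau}$ for a fixed $\tau>0$, then $R_+^*\le C\varepsilon$.*

By Theorems 1 and 2, positivity costs nothing in rate if and only if $p=O(p_0)$. Here $p_0$ is the number of observations in the usual optimal window. The estimator in Theorem 2 is rotation equivariant and uses a polylogarithmic number of matrix operations. The restriction on $p$ cannot simply be dropped, as the next result shows.

**Theorem 3.** *Under* (C1)–(C4), *if $p\ge n^{1+\tau}$ for a fixed $\tau>0$, then $R_+^*\asymp n^{-\kappa/(2\kappa+1)}$.*

In this range no positive semidefinite estimator improves on the NW rate. The lower bounds in Theorems 1 and 3 use only Gaussian data with zero mean and a uniform index.

**Remark 2.** For a rotation equivariant estimator, $R^2(\hat\Sigma)=\sup_PE_P\{\hat\sigma_{11}-\sigma_{11}(0)\}^2$. The lower bounds then concern a single entry. This covers eigenvalue truncation and eigenvalue shrinkage of a local linear estimate. On the other hand, suppose that only the entries in one fixed basis matter and equivariance is not required. Then the nearest positive semidefinite matrix in the maximum norm at most doubles the largest entrywise error (see Datta and Zou (2017)). Our theorems show that no such repair can protect every portfolio when $p/p_0\to\infty$.

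### 2.3. The bandwidths selection

For $q$ and $\varepsilon$ in (2.3), define $h=1/(n\varepsilon^2)$ and $H=(h^\kappa q/n)^{1/(\kappa+1)}$. Direct calculation gives

$$
\varepsilon=(nh)^{-1/2}=h^\kappa H^{\beta-\kappa}=\frac{nH^{\beta+1}}q,\qquad h\le n^{-1/(2\beta+1)}\le H\le1 .
\tag{2.4}
$$

These bandwidths, up to constants, are used in both Theorem 1 and Theorem 2.

They have a simple interpretation. A positive window of width $h$ gives the stochastic error $(nh)^{-1/2}$. Its leading bias is canceled by signed weights of total size $(h/H)^\kappa$ spread over $nH$ observations, leaving the bias $h^\kappa H^{\beta-\kappa}$. Each correcting weight has size $(h/H)^\kappa/(nH)=1/q$. In the range $p_0\le p\le n^{1-\tau}$, positivity therefore acts like a requirement that no weight fall below a constant multiple of $-1/p$.

## 3. Two Examples

Table 3.1 gives the rates for the two most common bias corrections. The first is local linear smoothing at a boundary, with the two derivatives assumed by Yin et al. (2010). The second is a fourth-order kernel in the interior.

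**Table 3.1.** Order of $R_+^*$ under (C1)–(C4).

| | $p_0$ | $p\le p_0$ | $p_0\le p\le n^{1-\tau}$ | $p\ge n^{1+\tau}$ |
|---|---|---|---|---|
| Boundary, $\beta=2$ | $n^{4/5}$ | $n^{-2/5}$ | $p^{1/8}n^{-1/2}$ | $n^{-1/3}$ |
| Interior, $\beta=4$ | $n^{8/9}$ | $n^{-4/9}$ | $p^{2/23}n^{-12/23}$ | $n^{-2/5}$ |

In the middle range of the first row, $h=p^{-1/4}$ and $H=p^{3/8}n^{-1/2}$. Both equal $n^{-1/5}$ at $p=n^{4/5}$, and they move apart as $p$ grows. If $p=n^\gamma$ and $\gamma$ increases to one, the rate exponent tends to $3/8$, whereas it is $1/3$ for every $\gamma>1$. In the second row it jumps from $10/23$ to $2/5$.

## 4. Concluding Remarks

The two lower bounds have different causes. Theorem 1 limits the negative influence that one observation can have. Theorem 3 uses the fact that, for $p\ge n^{1+\tau}$, the average response of any estimator of bounded risk to the variance in a random direction is nearly a polynomial of bounded degree. Accuracy on well-conditioned matrices then extrapolates to nearly singular ones, where positivity is binding.

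We have not determined the rate for $p=n^{1+o(1)}$. There we know only that it lies between $c\varepsilon$ and $Cn^{-\kappa/(2\kappa+1)}$. The estimator in Theorem 2 uses $\beta$, $L$ and $\tau$ and splits the sample into many blocks, and we make no claim about its finite sample performance. A data-driven version would be useful, as would analogous results for spectral density and long-run covariance matrices.

## Appendix

### A.1. Preliminaries and proof of Proposition 1

For a random matrix $T$, write $[\![T]\!]=\sup_{|x|=|y|=1}\{E(x^\top Ty)^2\}^{1/2}$. This is a norm, and it equals $\|T\|$ when $T$ is not random. A kernel has *scale* $r$ if it is supported in $I_r$ and bounded by $C/r$.

By (C1), (C3), (C4) and polarization, $x^\top F(\cdot)y\in\mathcal H(\beta,C)$ for unit $x,y$. Also $F=fB\,\mathrm{diag}(1,\Sigma)B^\top$, where $B=\left(\begin{smallmatrix}1&0\\ m&I\end{smallmatrix}\right)$ and $|m|\le L$. So the eigenvalues of $F$ lie in $[c,C]$. If $k$ has the same moments up to order $\ell$ as $\alpha\delta_0$, Taylor's theorem gives

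$$
\|F[k]-\alpha F(0)\|\le C\int|u|^\beta|k(u)|\,du .
\tag{A.1}
$$

By rescaling to $r=1$,

$$
|\Pi_rk|\le \frac Cr\sum_{j=0}^\ell r^{-j}\Big|\int u^jk\Big| .
\tag{A.2}
$$

If $k$ has scale $r$, then (C2) gives $E|k(U)(x^\top Z)(y^\top Z)|^j\le j!\,C^jr^{1-j}$. For a block of size $N\asymp n$, Bernstein's inequality yields

$$
P\{|x^\top(Y(k)-F[k])y|>z\}\le2\exp\{-c\,nr\min(z^2,z)\}.
\tag{A.3}
$$

When $nr\ge1$, this deviation therefore has $L^4$ norm at most $C(nr)^{-1/2}$.

Given $S$ and a unit vector $a$, let $\omega$ be the largest absolute error of $S_{11}$, $a^\top S_{21}$ and $a^\top S_{22}a$ as estimates of the corresponding parts of $F(0)$. By (2.1), the error of $a^\top\mathcal T(S)a$ is at most $C(\omega+\omega^2)$. If $S\succeq0$, then $0\le a^\top\mathcal T(S)a\le2La^\top S_{22}a$, so the error is at most $C\omega$ even when $\omega>1$. Hence

$$
[\![\mathcal T(S)-\Sigma(0)]\!]\le C[\![S-F(0)]\!]\qquad\text{if } S\succeq0 .
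\tag{A.4}
$$

The biases of $Y(\Pi_h\delta_0)$ and $Y(K_h)$ are $O(h^\beta)$ and $O(h^\kappa)$. Together with the $L^4$ bound, this proves both upper bounds in Proposition 1.

Fix a smooth function $\psi$ supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi(0)=1$. Take $U$ uniform and $h=n^{-1/(2\beta+1)}$. The centered Gaussian models with covariances $I$ and $I+ch^\beta\psi(u/h)e_1e_1^\top$ belong to $\mathcal P$. Their $n$-sample Kullback-Leibler divergence is bounded, and their targets differ by $ch^\beta$. The two-point bound (Tsybakov (2009, Theorem 2.2)) gives $R^*\ge ch^\beta$. ∎

### A.2. Proof of Theorem 1

For $p<p_0$, use Proposition 1. So assume $p\ge q$, and let $S\succeq0$ be an estimator with finite risk $R$.

*Two families of distributions.* With $h,H$ as in (2.4) and a small constant $c_0\le1/4$, put

$$
g(u)=c_0H^{\beta-\kappa}(u^\kappa-h^\kappa)\psi(u/H),\qquad g_+=\max(g,0),\qquad \Delta=-g(0)=c_0\varepsilon .
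$$

Since $h\le H\le1$, we have $|g|\le c_0$ and $g\in\mathcal H(\beta,Cc_0)$. Let $U$ be uniform. For a unit vector $a$, let $P_{a,t}$ be the law of the sample when

$$
X\,|\,U=u\ \sim\ N\big(0,\ I+\{t-1+g(u)\}aa^\top\big).
$$

This model belongs to $\mathcal P$ for $3/4\le t\le1$. For $0<t\le1$, define $P^+_{a,t}$ in the same way with $g_+$ in place of $g$. That model need not belong to $\mathcal P$.

The difference $g_+-g$ is supported in $I_h$ and bounded by $\Delta$. Under $N(0,1)$, the likelihood ratio of $N(0,1+x)$ has third moment $(1+x)^{-1}(1-2x)^{-1/2}=1+O(x^2)$. Thus, for $3/4\le t\le1$, the ratio $\Lambda=dP^+_{a,t}/dP_{a,t}$ satisfies

$$
E_{P_{a,t}}\Lambda^3\le(1+Ch\Delta^2)^n\le C .
\tag{A.5}
$$

By the Cauchy-Schwarz inequality,

$$
E_{P^+_{a,t}}|a^\top Sa-(t-\Delta)|\le CR,\qquad E_{P^+_{a,1}}|\mathrm{tr}\,S-(p-\Delta)|\le CpR .
\tag{A.6}
$$

*The consequence of positivity.* Draw $a$ uniformly from the unit sphere, and then draw the data from $P^+_{a,1}$. The posterior density of $a$ is proportional to $\exp(a^\top Ba/2)$, where now

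$$
B=\sum_{i=1}^n\frac{g_+(U_i)}{1+g_+(U_i)}X_iX_i^\top\succeq0 .
$$

The tangent vector field $\phi(a)=Sa-(a^\top Sa)a$ has surface divergence $\mathrm{tr}\,S-p\,a^\top Sa$. The divergence of $\phi(a)\exp(a^\top Ba/2)$ integrates to zero over the sphere. Therefore

$$
E\{(p+a^\top Ba)\,a^\top Sa\,|\,\text{data}\}=\mathrm{tr}\,S+\mathrm{tr}(SB\Gamma),\qquad \Gamma=E(aa^\top|\,\text{data}).
$$

The posterior is invariant under sign changes in an eigenbasis of $B$, so $\Gamma$ is diagonal in that basis. Hence $B\Gamma\succeq0$ and $\mathrm{tr}(SB\Gamma)\ge0$. With $T=a^\top Ba$, we obtain

$$
E\{(p+T)\,a^\top Sa\}\ge E\,\mathrm{tr}\,S .
\tag{A.7}
$$

*Conclusion.* Given $a$, we have $T=\sum_ig_+(U_i)\xi_i^2$, where the $\xi_i$ are independent standard normal variables, independent of the design. By (2.4),

$$
ET\le\frac{c_0nH^{\beta+1}}{\kappa+1}\le\frac{p\Delta}2 .
$$

Since $0\le g_+\le1$, also $(ET^4)^{1/4}\le C(1+ET)\le Cp$. Let $e=a^\top Sa-(1-\Delta)$. For each $a$, dropping the subscripts and using (A.5),

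$$
E_{P^+}(T|e|)\le R\{E_P(\Lambda^2T^2)\}^{1/2}\le R\,(E_P\Lambda^3)^{1/4}(E_{P^+}T^4)^{1/4}\le CpR .
$$

Inserting this and (A.6) into (A.7) gives

$$
p(1-\Delta)+\frac{p\Delta}2+CpR\ge p-\Delta .
$$

For $p\ge4$ this implies $R\ge c\Delta$. ∎

### A.3. Proof of Theorem 2

Decrease $\tau$ if necessary so that $\tau\le1/(2\beta+1)$. Then $p+1\le2q$ and $q\le n^{1-\tau}$. All scales below are powers of two. Round $h$ in (2.4) down, and replace $H$ by $C_1H$ rounded up, where $C_1\ge4$ is chosen in Step 4. Take a scale $b\asymp n^{-\tau/3}$, and put $\eta_r=(h/r)^\kappa$. Then $H\le1$ for large $n$, and

$$
(nh)^{-1/2}+q^{-1/2}+\eta_HH^\beta\le C\varepsilon,\qquad
\max\Big(\eta_H,\frac{\eta_Hq}{nH}\Big)\le\frac1{C_1},\qquad h\le Cb^2,\qquad \frac qn\le Cb^3 .
\tag{A.8}
$$

Split the sample into a fixed number of blocks of size $N\asymp n$. Step 5 shows that the number needed depends only on $\tau$. We use three conventions:

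- "With high probability" means with failure probability $O(n^{-s})$ for every $s$, uniformly over $\mathcal P$ and over any fixed unit vectors involved.
- The symbol $\lesssim$ hides a fixed power of $\log n$.
- "Few" means at most a fixed power of $\log n$.

By (C2) and a net argument, $\max_i|Z_i|^2\le Cq$ with high probability.

**Step 1: Standardization.** Compute $\tilde F=Y(K_b)$ on the first block. Its bias is $O(b)$, and $nb^3\ge cq$. Applying (A.3) on a $1/4$-net of at most $9^{p+1}$ points gives $\|\tilde F-F(0)\|\le Cb$ with high probability. Until Step 6, condition on such a pilot and replace $Z$ by $\tilde F^{-1/2}Z$. The bounds (A.1) and (A.3) and the bound on $|Z_i|$ remain valid, and now $\|F(0)-I\|\le Cb$. Compute $A=Y(K_h)\succeq0$ on the second block. A bar denotes expectation, so $[\![A-\bar A]\!]\le C\varepsilon$.

**Step 2: Products.** A *factor* is a matrix $Y=Y(k)$ or $Y=Y(k)-I$, where $k$ has scale $r\in[h,1]$. To a factor we attach the linear map

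$$
\Psi(Q)=YQY-\frac1{N^2}\sum_ik^2(U_i)(Z_i^\top QZ_i)Z_iZ_i^\top .
$$

**Lemma 1.** *Suppose $\|\bar Y\|^2+q/(nr)\le C\nu$. Let $Q$ be independent of the block of $Y$, let $D$ be nonrandom, and put $e=[\![Q-D]\!]+\varepsilon\|D\|$. Then*

$$
[\![YQ-\bar YD]\!]\le C\nu^{1/2}e,\qquad [\![\Psi(Q)-\bar YD\bar Y]\!]\le C\nu e .
$$

*Proof.* Put $\xi=Y-\bar Y$. By (A.3), $[\![\xi]\!]\le C(\nu/q)^{1/2}$. Applying the $L^4$ bound to each coordinate of $\xi x$ gives $E|Yx|^4\le C\nu^2$ for unit $x$. The first claim follows from $YQ-\bar YD=Y(Q-D)+\xi D$, by conditioning on the block.

Given the block, the $L^2$ norm of $x^\top\Psi(Q-D)y$ is at most $[\![Q-D]\!]$ times

$$
|Yx||Yy|+N^{-2}\sum_ik^2(U_i)|Z_i|^2|x^\top Z_i||y^\top Z_i| .
$$

The summands have mean $O(q/r)$ and second moment $O(q^2/r^3)$. So this expression has $L^2$ norm at most $C\nu$.

Next put $\xi_i=k(U_i)Z_iZ_i^\top-F[k]$. Expansion gives

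$$
\Psi(D)-\bar YD\bar Y=\xi D\bar Y+\bar YD\xi+\frac1{N^2}\sum_{i\ne j}\xi_iD\xi_j-\frac1N\{\xi DF[k]+F[k]D\xi+F[k]DF[k]\}.
$$

The double sum is degenerate, and $E(x^\top\xi_1D\xi_2y)^2\le Cr^{-1}E|D\xi_2y|^2\le Cq\|D\|^2/r^2$. Also $1/N\le C\nu/q$. Hence every term has $[\![\cdot]\!]$ norm at most $C\nu q^{-1/2}\|D\|$, and (A.8) completes the proof. ∎

**Lemma 2.** *Let $J$ be bounded. Let $Y_0,\ldots,Y_J$ be factors of scales $r_j$, computed on distinct blocks other than the first two, with $\|\bar Y_j\|^2+q/(nr_j)\le C\nu_j$ for known numbers $\nu_j$. Put $V=Y_0\cdots Y_J$, $\bar V_j=\bar Y_0\cdots\bar Y_{j-1}$, $\bar V_0=I$, and $\nu=\prod_j\nu_j$. Then $[\![VA-\bar V\bar A]\!]\le C\nu^{1/2}\varepsilon$. Moreover, there is a statistic $Q$ such that $Q\succeq VAV^\top$ with high probability and*

$$
\Big[\!\!\Big[Q-\bar V\bar A\bar V^\top-\sum_{j=0}^J\gamma_j\bar V_jF[K_{r_j}]\bar V_j^\top\Big]\!\!\Big]\lesssim\nu\varepsilon,
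$$

*where the $\gamma_j$ are known numbers with $0\le\gamma_j\lesssim\{q/(nr_j)\}\prod_{i>j}\nu_i$.*

*Proof.* The first claim follows by iterating Lemma 1. For the second, put $\zeta=\log^2n$, $Q_{J+1}=A$ and $\mu_{J+1}=1$. For $j=J,\ldots,0$, define

$$
\mu_j=\zeta\nu_j\mu_{j+1},\qquad\gamma_j=\frac{\zeta\mu_{j+1}q}{nr_j},\qquad Q_j=\Psi_j(Q_{j+1})+\gamma_jY(K_{r_j}),
$$

where $\Psi_j$ and $Y(K_{r_j})$ use the block of $Y_j$. Let $Q=Q_0$.

We show by downward induction that, for each fixed $x$, with high probability $Q_j\succeq0$ and $x^\top Q_jx\le C\mu_j|x|^2$. This holds for $A$ by (A.3). Assume it for $Q_{j+1}$. By independence, with high probability $0\le Z_i^\top Q_{j+1}Z_i\le C\mu_{j+1}q$ for every $i$ in the block of $Y_j$. Comparing the coefficients of $Z_iZ_i^\top$ and using $\zeta\to\infty$, we get

$$
0\preceq Q_j-Y_jQ_{j+1}Y_j\preceq\gamma_jY(K_{r_j}).
$$

By (A.3) with $z=(\log n)/(nr_j)^{1/2}$, with high probability $|Y_jx|^2\le C\zeta\nu_j|x|^2$ and $x^\top Y(K_{r_j})x\le C|x|^2$. Since $Y_jx$ is independent of $Q_{j+1}$, the induction is complete. The last display also gives $Q\succeq VAV^\top$.

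Finally, let $D_{J+1}=\bar A$ and $D_j=\bar Y_jD_{j+1}\bar Y_j+\gamma_jF[K_{r_j}]$. Induction, Lemma 1 and (A.3) give $\|D_j\|\le C\mu_j$ and $[\![Q_j-D_j]\!]\le C\mu_j\varepsilon$. The matrix $D_0$ is the centering in the statement. ∎

**Step 3: Decomposition of kernels.** A kernel of scale $r$ is a *detail* if its moments of orders $0,\ldots,\ell$ vanish, or if $r=1$. By (A.1), a detail $d$ satisfies $\|F[d]\|\le Cr^\beta$. A factor of scale $r$ has *type* $(\theta,t)$, where $t\ge1$, if

$$
\|\bar Y\|\le C\theta t^{-\beta},\qquad \frac q{nr}\le C\theta^2t .
$$

By (A.8), the factor $Y(d)$ of a detail of scale $r$ has type $(1,1/r)$. If $r\le b$, it also has type $(b,b/r)$.

Let $\mathcal L(\theta)$ denote the sums of few terms $\alpha\bar Y$, where $Y$ has some type $(\theta',t)$ and $|\alpha|\theta'\lesssim\theta$. Let $\mathcal R(\theta)$ denote the sums of few terms $w+w^\top$, where

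$$
w=\alpha\eta_r\bar Y_0\bar Y_1\cdots\bar Y_J,\qquad|\alpha|\theta_1\cdots\theta_J\lesssim\theta .
\tag{A.9}
$$

Here $J\ge0$ is bounded, $Y_0=Y(d)$ for a detail of scale $r\in[H,1]$, and $Y_j$ has type $(\theta_j,t_j)$ for $j\ge1$. In both classes, the kernels, coefficients and types must be known and nonrandom.

Any kernel $k$ of scale $r$ can be written as

$$
k=(k-\Pi_rk)+\sum_{r<s\le1}(\Pi_{s/2}k-\Pi_sk)+\Pi_1k .
\tag{A.10}
$$

By (A.2), every term is a detail. For $k=K_h$, we can instead stop at $s=b$. The remaining factor $Y(\Pi_bK_h)-I$ has type $(b,1)$ by Step 1. Thus

$$
F[K_r]\in\mathcal L(1)\quad(h\le r\le1),\qquad \bar A-I\in\mathcal L(b).
\tag{A.11}
$$

If the moments of $k$ of order below $\kappa$ vanish, (A.2) shows that the terms of scale $s$ in (A.10) are $(r/s)^\kappa$ times details. For such a kernel with $r\ge H$,

$$
\eta_rF[k]=\sum_{r\le s\le1}\eta_sF[d_s]\in\mathcal L(b),
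\tag{A.12}
$$

where $d_s$ is a detail of scale $s$. For the membership, use type $(b,b/s)$ when $s\le b$, and $\eta_s\le h/b\le Cb$ when $s>b$.

Lastly, for $r\ge H$, write

$$
K_r-\Pi_H\delta_0=(K_r-\Pi_r\delta_0)+\sum_{H<s\le r}(\Pi_s\delta_0-\Pi_{s/2}\delta_0).
$$

The first term is covered by (A.12). The others are details, and $\eta_r\le\eta_s$ for them. By (A.1) and (A.8), $\eta_r\|F[\Pi_H\delta_0]-F(0)\|\le C\varepsilon$. Hence

$$
\eta_rF[K_r]=\eta_rF(0)+(\text{an element of }\mathcal R(1))+O(\varepsilon),\qquad H\le r\le1 .
\tag{A.13}
$$

**Step 4: The first correction.** Let $\eta=\eta_H$, and form $S_0$ in (2.2) from the second and third blocks. The $j$th moment of $\delta_0-(1-\eta)K_h-\eta K_H$ vanishes for $j<\kappa$, and is at most $2\eta H^j$ in absolute value for $j\ge\kappa$. By (A.2), $k_0$ has scale $H$, with a constant that does not depend on $C_1$.

With high probability, $Z_i^\top AZ_i\le Cq$ throughout the third block. The coefficients in braces in (2.2) vanish for $U_i\notin I_H$. For $U_i\in I_H$ they are at least

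$$
\frac\eta{NH}\Big(\frac12-\frac{C\eta q}{nH}\Big),
$$

which is nonnegative by (A.8) once $C_1$ is large. Fix such a $C_1$. Then $S_0\succeq A/4$ with high probability.

Expanding (2.2) gives

$$
S_0=(1-\eta)A+\eta Y(K_H)+\eta(YA+AY)+2\eta^2\Psi(A).
$$

Apply Lemma 1 with $\nu=1+q/(nH)$, for which $\eta\nu\le1$. Up to an error of $[\![\cdot]\!]$ norm $C\varepsilon$, $S_0$ equals

$$
F[(1-\eta)K_h+\eta K_H+2\eta k_0]+\eta\bar Y(\bar A-I)+\eta(\bar A-I)\bar Y+2\eta^2\bar Y\bar A\bar Y .
$$

The kernel in the first term has the moments of $\delta_0$ up to order $\ell$. By (A.1), that term is $F(0)+O(h^\beta+\eta H^\beta)=F(0)+O(\varepsilon)$. By (A.11) and (A.12), the sum of the other terms belongs to $\mathcal R(b)$.

**Step 5: Further corrections.** Put $\lambda=b^{1/2}$. Say that a statistic $S$ has *order* $\theta$ if, with high probability, $S\succeq\{1/4-o(1)\}A$, and

$$
[\![S-(1+\chi)F(0)-D]\!]\le C\varepsilon
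$$

for a known number $\chi\ge0$ and some $D\in\mathcal R(\theta)$. Thus $S_0$ has order $b$. From a statistic of order $\theta\le b$, we construct one of order $\theta\lambda$.

Consider a term $w+w^\top$ of $D$, as in (A.9), and put $t=t_1\cdots t_J$. If $t>r/H$, then

$$
\|w\|\lesssim\theta\eta_rr^\beta t^{-\beta}\le\theta\eta_HH^\beta\lesssim\theta\varepsilon,
$$

and we leave this term uncorrected. Otherwise (A.8) gives

$$
\eta_rt\le1,\qquad \eta_rt\,\frac q{nr}\le1 .
\tag{A.14}
$$

In that case, compute $Y_0,\ldots,Y_J$ on distinct blocks. Apply Lemma 2 with $\nu_0=1+q/(nr)$ and $\nu_j=\theta_j^2t_j$ for $j\ge1$, and add to $S$ the statistic

$$
G=-\alpha\eta_r(VA+AV^\top)+\lambda^{-1}\alpha^2\eta_r^2Q .
$$

With high probability,

$$
G+\lambda A\succeq\lambda(I-\lambda^{-1}\alpha\eta_rV)A(I-\lambda^{-1}\alpha\eta_rV)^\top\succeq0 .
$$

There are few terms and $\lambda$ is a negative power of $n$, so the required lower bound on $S$ is preserved.

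By (A.14), $\alpha^2\eta_r^2\nu\lesssim\theta^2$. By Lemma 2, up to an error of norm $\lesssim(\theta+\theta^2/\lambda)\varepsilon\lesssim\theta\varepsilon$, the matrix $G+w+w^\top$ equals

$$
-\{w(\bar A-I)+(\bar A-I)w^\top\}+\frac{w\bar Aw^\top}\lambda+\frac{\alpha^2\eta_r^2}\lambda\sum_{j=0}^J\gamma_j\bar V_jF[K_{r_j}]\bar V_j^\top .
$$

We classify these terms using (A.11). Each is symmetric, so it is half the sum of itself and its transpose.

- The term in braces belongs to $\mathcal R(\theta b)$.
- The term $w\bar Aw^\top/\lambda$ belongs to $\mathcal R(\theta^2/\lambda)$. Here and in the next item, the final factor $\bar Y_0$ is given type $(1,1/r)$.
- A summand with $j\ge1$ begins with $\eta_r\bar Y_0$. The quantity constrained in (A.9) is $\lesssim\lambda^{-1}\alpha^2\eta_r\prod_{1\le i<j}\theta_i^2\prod_{i\ge j}\theta_i^2t_i\lesssim\theta^2\eta_rt/\lambda$. By (A.14), the summand belongs to $\mathcal R(\theta^2/\lambda)$.
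- The summand with $j=0$ is $\chi'\eta_rF[K_r]$, where $\chi'$ is known and $0\le\chi'\lesssim\lambda^{-1}\theta^2\eta_rtq/(nr)\le\theta^2/\lambda$. By (A.13), it is $\chi'\eta_rF(0)$ plus an element of $\mathcal R(\theta^2/\lambda)$ plus $O(\chi'\varepsilon)$.

Both $\theta b$ and $\theta^2/\lambda$ are at most $\theta\lambda$. The errors introduced in this round sum to $\lesssim b\varepsilon$, which is $o(\varepsilon)$. So the new statistic has order $\theta\lambda$. Different terms may reuse the same blocks, since their errors are combined by the triangle inequality.

After a number of rounds that depends only on $\tau$, the order is at most $1/n$, and then $\|D\|\lesssim1/n$. A round turns a product of $M$ factors into products of at most $2M+1$ factors, so a fixed number of blocks suffices. Dividing by $1+\chi$ gives a statistic $S$ with $[\![S-F(0)]\!]\le C\varepsilon$ that is positive semidefinite with high probability.

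**Step 6: The final estimator.** Return to the original coordinates. Put $\hat F=\tilde F^{1/2}S\tilde F^{1/2}$ if $\tilde F\succ0$ and this matrix is positive semidefinite with trace at most $n^3$. Otherwise put $\hat F=0$.

Given a pilot as in Step 1, the second case has probability $O(1/n)$, by Step 5 and Chebyshev's inequality for the trace. The other pilots have probability $O(n^{-s})$ for every $s$, and $\|\hat F\|\le n^3$ always. Since $\varepsilon\ge n^{-1/2}$, we have $[\![\hat F-F(0)]\!]\le C\varepsilon$ unconditionally. By (A.4), $\hat\Sigma=\mathcal T(\hat F)\succeq0$ has risk at most $C\varepsilon$. ∎

### A.4. Proof of Theorem 3

The upper bound is in Proposition 1. For the lower bound, let $S\succeq0$ have risk $R$, where we may assume $R\le1$. Use the distributions of Appendix A.2 with $H=1$ and $h=n^{-1/(2\kappa+1)}$. Then $\Delta=c_0n^{-\kappa/(2\kappa+1)}$ and $nh\Delta^2=c_0^2$, so (A.5) and (A.6) still hold. With $a$ uniform on the sphere, define

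$$
\varphi(t)=E_aE_{P^+_{a,t}}(a^\top Sa)\ge0,\qquad0<t\le1 .
$$

By (A.6), $|\varphi(t)-(t-\Delta)|\le CR$ for $3/4\le t\le1$.

Fix an integer $J\ge3(1+\tau)/\tau$. Let $t_0=\Delta/2$, and let $t_1,\ldots,t_J$ be equally spaced in $[3/4,1]$. Lagrange interpolation gives numbers $\omega_0=-1,\omega_1,\ldots,\omega_J$ with $\sum_j|\omega_j|\le C$, such that $\sum_{j=0}^J\omega_j\pi(t_j)=0$ for every polynomial $\pi$ of degree below $J$. Applying this to $\pi(t)=t-\Delta$ and using $\varphi(t_0)\ge0$, we get

$$
\sum_{j=0}^J\omega_j\varphi(t_j)\le-\frac\Delta2+CR .
\tag{A.15}
$$

It remains to show that the left side is negligible. Let $P_0$ be the Gaussian model with zero mean, $\Sigma\equiv I$ and uniform $U$. The left side of (A.15) equals $E_0\,\mathrm{tr}(SD)$, where

$$
D=\sum_{j=0}^J\omega_jE_a\Big(aa^\top\frac{dP^+_{a,t_j}}{dP_0}\Big).
$$

For $|v|,|v'|<1$, a Gaussian integral shows that the likelihood ratios of $N(0,I+vaa^\top)$ and $N(0,I+v'a'a'^\top)$ have inner product $\{1-vv'(a^\top a')^2\}^{-1/2}$ under $N(0,I)$. Put $v_j(u)=t_j-1+g_+(u)\in(-1,1)$, and let $\rho=a^\top a'$ for independent uniform $a,a'$. With $\|\cdot\|_F$ the Frobenius norm,

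$$
E_0\|D\|_F^2=E\Big[\rho^2\sum_{j,j'}\omega_j\omega_{j'}\prod_{i=1}^n\{1-v_j(U_i)v_{j'}(U_i)\rho^2\}^{-1/2}\Big].
$$

Expand the product in powers of $\rho^2$. The coefficient of $\rho^{2s}$ is a polynomial of degree at most $s$ in $t_j$, so the terms with $s<J$ cancel in the sum over $j$. Each coefficient is bounded in absolute value by the corresponding coefficient of $(1-\rho^2)^{-n/2}$. Taylor's remainder formula for that function gives

$$
E_0\|D\|_F^2\le Cn^JE\{\rho^{2J+2}(1-\rho^2)^{-n/2-J}\}.
$$

Since $\rho^2$ has the $\mathrm{Beta}(1/2,(p-1)/2)$ distribution and $p/n\to\infty$, the last expectation is

$$
\frac{\mathrm B\{J+3/2,\ (p-1-n)/2-J\}}{\mathrm B\{1/2,\ (p-1)/2\}}\le Cp^{-J-1}.
$$

Also $\|S\|_F\le\mathrm{tr}\,S$, and $E_0(\mathrm{tr}\,S)^2\le p^2(1+R)^2$ because $P_0$ belongs to the model. Using $n/p\le p^{-\tau/(1+\tau)}$ and the choice of $J$, we obtain

$$
|E_0\,\mathrm{tr}(SD)|\le Cp^{1/2}(n/p)^{J/2}\le C/p=o(\Delta).
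$$

Now (A.15) gives $R\ge c\Delta$. ∎
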